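# Worst-Case Set Complexity of Tightening Invariant Polytopes for Parameter Varying Systems subject to Persistent Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral design methods fix the number of facets of a robust positively invariant (RPI) set in advance. This paper determines how far that number may have to be raised to improve a given RPI polytope. We consider discrete-time polytopic linear systems with arbitrarily varying parameters and bounded disturbances. If all trajectories eventually stay in the interior of an RPI polytope with $l$ facets in dimension $n$, one cut per face makes it contractive. For every polytope there is a system for which no contractive polytope inside it has fewer facets. The worst-case complexity is therefore exactly the number of proper faces, which reaches $2^l-2$. For time-invariant systems, the worst case over all such polytopes is exactly $n(l-1)+1$. If other faces may be tight, cutting off a single non-tight face of a time-invariant system takes, in the worst case, between $g(l)$ and $g(l)+l^2$ facets, where $g$ is Landau's function. An exponential gap persists with two vertex matrices, no disturbances and no constraints. The results give a stopping rule for the set complexity, and they quantify the gap between a recent output feedback design problem and its algebraic conditions.

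## 1. Introduction

Robust positively invariant polyhedra certify that a disturbed closed loop respects its constraints [2]. For linear parameter-varying (LPV) systems, Farkas' lemma turns invariance into bilinear relations, whose size is governed by the number of facets, called the set complexity. Ernesto, Castelan and Lucia [1], building on [3], use such relations to design incremental output feedback laws under control rate constraints. Their design goal is a property of trajectories: the state stays in an outer polytope and reaches an inner one in finite time. Their algebraic conditions ask the outer polytope to contract at every step, at the same pre-assigned complexity. It is natural to ask how many additional facets this step costs. More generally, if raising the complexity brings no improvement, when may the designer conclude that none exists?

Several methods compute invariant polytopes of fixed complexity [4, 5, 6]. Ahmadi and Jungers [7] show that the complexity of a contractive polytope cannot be bounded in terms of the dimension and the number of matrices. For one undisturbed planar system with nonreal eigenvalues, the best contraction factor at each complexity follows from Karpelevič's theorem, see [8]. Contraction over $K$ steps can be converted into one-step contraction by using all matrix products of length below $K$, as in finite-step Lyapunov constructions [9] and predecessor iterations [2, 10]. With $l$ facets and $q$ vertex matrices, this gives up to $l(1+q+\dots+q^{K-1})$ inequalities.

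The number of steps $K$ has its own literature. Lagarias and Wang [11] and Chevalier, Hendrickx and Jungers [12] study matrix products through their action on the faces of an invariant polytope. For a simplex, $K$ can reach $2^l-2$ [13, 14], so the preceding bound on the number of inequalities is doubly exponential in $l$. For a single map of a cone over an $n$-dimensional polytope with $l$ facets, Loewy, Perles and Tam [15, 16] show that the largest number of steps is $n(l-1)+1$ when $nl$ is even, and $n(l-1)$ otherwise. These works count time steps. They do not bound from below the complexity of a new polytope whose normals may be chosen freely.

This paper determines that complexity. We show that one inequality per face always suffices, with normals that do not depend on the system, and that this count is attained for every polytope. We also settle the linear time-invariant (LTI) case, where the parity exception of [16] disappears. The main new tool is a lemma that converts a sequence of $N$ points into $N$ distinct facets of every smaller RPI polytope that excludes the last point.

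Section 2 collects known facts, and Section 3 states the problem. Section 4 contains the results: *i)* upper bounds; *ii)* matching lower bounds; *iii)* the undisturbed case; and *iv)* consequences for design. Section 5 gives two examples and Section 6 concludes. The proofs are in Appendix A.

NOTATION: A *polytope* is a bounded polyhedron with the origin in its interior, written $\Lambda=\{\xi\in\Re^n:L\xi\le\mathbf 1_l\}$ without redundant rows. Its $i$-th row and facet are $L_i$ and $F_i$. For $S\subseteq\{1,\dots,l\}$ we put $F_S=\bigcap_{i\in S}F_i$, with $F_\emptyset=\Lambda$. The *active set* of a point consists of the rows that hold there with equality. Vector inequalities are componentwise, and sums of sets are Minkowski sums.

## 2. Preliminaries

### 2.1 On the faces of a polytope

A face is *proper* if it is neither empty nor $\Lambda$, and $f(\Lambda)$ denotes the number of proper faces. No point lies on all facets, so $f(\Lambda)\le 2^l-2$, with equality for a simplex. For a proper face $F$, let $c_F$ be the average of the rows $L_i$ with $F\subseteq F_i$, and let

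$$s_F(\xi)=1-c_F\xi .$$

On $\Lambda$, the function $s_F$ is nonnegative and vanishes exactly on $F$.

### 2.2 Two classical lemmas

**Lemma 1** (Extended Farkas' lemma, see [2]). *A nonempty set $\{x:P_1x\le b_1\}$ is contained in $\{x:P_2x\le b_2\}$ if and only if $HP_1=P_2$ and $Hb_1\le b_2$ for some nonnegative matrix $H$.*

Landau's function $g(l)$ is the largest order of a permutation of $l$ objects. It satisfies $\ln g(l)\sim\sqrt{l\ln l}$ [17]. The powers of an $l\times l$ Boolean matrix are periodic from the exponent $(l-1)^2+1$ on, with period at most $g(l)$ [18, 19]. We use this in the following form.

**Lemma 2.** *Let $\pi(i)\subseteq\{1,\dots,l\}$ for $i=1,\dots,l$, and put $\pi(S)=\bigcup_{i\in S}\pi(i)$. For every $S$, the sequence $S,\pi(S),\pi^2(S),\dots$ takes at most $(l-1)^2+1+g(l)$ values.*

## 3. Problem presentation

Consider the closed-loop system

$$\xi_+=\sum_{a=1}^q\beta_a\,(A_a\xi+B_ad),\qquad \xi\in\Re^n,\quad d\in\Delta=\{d:Dd\le\mathbf 1\},\tag{1}$$

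where $\Delta$ is a polytope. At each step, $d$ is arbitrary in $\Delta$, and $\beta$ is arbitrary in a subset of the unit simplex that contains its vertices. We write $W_a=B_a\Delta$. Any family of polytopes $W_a$ arises in this way, by taking $\Delta$ to be their product. The system is *LTI* if $q=1$, and *stable* if products of the $A_a$ tend to zero uniformly as their length grows.

The incremental law of [1],

$$u_+=u+K(\alpha)y+\bar K(\alpha)u+\hat K(\alpha_+)y_+,$$

leads to (1) with $\xi=(x,u)$ and weights $\beta_{ij}=\alpha_i\alpha_{+,j}$. As in the invariance conditions of [1], the pair $(\alpha,\alpha_+)$ and the augmented disturbance are treated as free at each step.

Define

$$\Phi(Z)=\operatorname{conv}\bigcup_a\,(A_aZ+W_a).$$

A convex set $Z$ is RPI if $\Phi(Z)\subseteq Z$. A polytope $\Lambda$ is *contractive* if $\Phi(\Lambda)\subseteq\lambda\Lambda$ for some $\lambda\in(0,1)$. By Lemma 1, this means that there are nonnegative matrices $H_a,V_a$ with

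$$H_aL=LA_a,\qquad V_aD=LB_a,\qquad H_a\mathbf 1+V_a\mathbf 1\le\lambda\mathbf 1,\qquad a=1,\dots,q.\tag{2}$$

For an RPI polytope $\Lambda$, the compact sets $\Lambda_k=\Phi^k(\Lambda)$ decrease to an RPI set $\Omega=\bigcap_k\Lambda_k$. If the system is stable, trajectories with the same inputs approach each other, so $\Omega$ is the smallest nonempty closed convex RPI set.

**Definition 1.** A proper face $F$ of an RPI polytope $\Lambda$ is *slack* if $F\cap\Omega=\emptyset$. The polytope is *eventually contractive* if all its facets are slack.

**Problem 1.** Given an RPI polytope $\Lambda$, find the worst-case number of facets needed by

1. a contractive polytope $Q\subseteq\Lambda$, when $\Lambda$ is eventually contractive;
2. an RPI polytope $Q\subseteq\Lambda\setminus F$, when $F$ is a slack face.

The inclusion $Q\subseteq\Lambda$ ensures that $Q$ inherits every state, control amplitude and control rate constraint that holds on $\Lambda$.

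### 3.1 Alternative formulation on faces

For $F\subseteq\Lambda$, let

$$\phi_a(F)=\{\xi\in\Lambda:(A_a\xi+W_a)\cap F\ne\emptyset\}.$$

These maps preserve inclusions and fix $\emptyset$ and $\Lambda$. When $q=1$ we omit the index $a$.

**Lemma 3.** *Let $\Lambda$ be an RPI polytope and $F$ a proper face.*

*(i) Each $\phi_a(F)$ is a face of $\Lambda$, possibly empty or equal to $\Lambda$.*

*(ii) $F$ is slack if and only if, for some $k$, all $k$-fold compositions of the maps $\phi_a$ send $F$ to $\emptyset$.*

*(iii) $\Lambda$ is eventually contractive if and only if there is a vector $\boldsymbol\rho<\mathbf 1$ such that every trajectory from $\Lambda$ stays in $\Lambda^0=\{\xi:L\xi\le\boldsymbol\rho\}$ after finitely many steps.*

**Proof:** See Appendix A. □

By (iii), eventual contractivity is the trajectory property in [1, Definition 1], with the inner set strictly inside the outer one.

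## 4. Main results

### 4.1 Sufficient set complexity

The construction cuts faces at widely separated depths.

**Lemma 4.** *Let $\mathcal F$ be a family of proper faces of an RPI polytope $\Lambda$, and let $r:\mathcal F\to\{1,2,\dots\}$. Suppose that, for all $F\in\mathcal F$ and all $a$, the face $\phi_a(F)$ is empty or lies in some $G\in\mathcal F$ with $r(G)<r(F)$. Then, for all small $\varepsilon>0$,*

$$Q_\varepsilon=\{\xi\in\Lambda:\ c_F\xi\le1-\varepsilon^{r(F)}\ \text{ for all }F\in\mathcal F\}\tag{3}$$

*is an RPI polytope that contains $(1-\varepsilon)\Lambda$ and misses every member of $\mathcal F$. If $\mathcal F$ contains all facets, then $Q_\varepsilon$ is contractive and has at most $|\mathcal F|$ facets.*

**Proof:** See Appendix A. □

**Theorem 1.** *Let $\Lambda\subset\Re^n$ be an RPI polytope of (1) with $l$ facets.*

*(a) Some RPI polytope $Q\subseteq\Lambda$ with at most $f(\Lambda)$ facets misses all slack faces. If $\Lambda$ is eventually contractive, then $Q$ can be taken contractive.*

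*(b) If the system is LTI and $\Lambda$ is eventually contractive, some contractive polytope $Q\subset\operatorname{int}\Lambda$ has at most $n(l-1)+1$ facets.*

*(c) If the system is LTI and $F$ is a slack face, some RPI polytope $Q\subseteq\Lambda\setminus F$ has at most $g(l)+l^2$ facets.*

*In each case, $Q$ can be chosen to contain $(1-\varepsilon)\Lambda$ for any prescribed $\varepsilon\in(0,1)$.*

**Proof:** See Appendix A. □

**Remark 1.** The bound in (a) does not depend on $q$, and the normals $c_F$ depend only on $\Lambda$. The system enters (3) only through the choice of faces and the offsets.

### 4.2 Necessary set complexity

A lower bound must cover polytopes with arbitrary normals. The next lemma does so.

**Lemma 5.** *Let $x_1,\dots,x_N$ be points of a polytope $\Lambda$. Suppose that for each $k<N$ there is an index $a$ with*

$$A_ax_k\in\tfrac12\Lambda,\qquad \tfrac12(x_{k+1}+\Lambda)\subseteq A_ax_k+W_a.\tag{4}$$

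*Then every RPI polytope $Q\subseteq\Lambda$ with $x_N\notin Q$ has at least $N$ facets.*

**Proof:** See Appendix A. □

**Theorem 2.**

*(a) For every polytope $\Lambda$ there are a stable system (1), for which $\Lambda$ is RPI and eventually contractive, and a facet $F$, such that every RPI polytope in $\Lambda\setminus F$ has at least $f(\Lambda)$ facets. If $\Lambda$ is a simplex with $l$ facets, one can take $q=l$.*

*(b) For all $l>n\ge2$ there are a stable LTI system, an eventually contractive RPI polytope $\Lambda\subset\Re^n$ with $l$ facets, and a facet $F$, such that every RPI polytope in $\Lambda\setminus F$ has at least $n(l-1)+1$ facets.*

*(c) For every $l\ge2$ there are a stable LTI system, an RPI simplex $\Lambda$ with $l$ facets, and a slack face $F$, such that every RPI polytope in $\Lambda\setminus F$ has at least $g(l)$ facets.*

*In (a) and (b), the same bounds hold for every contractive polytope contained in $\Lambda$.*

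**Proof:** See Appendix A. □

Theorems 1 and 2 give the following answer to Problem 1.

| Task | LPV, for each $\Lambda$ | LTI, worst $\Lambda$ with $l$ facets |
|---|---|---|
| Obtain a contractive polytope | $f(\Lambda)$ | $n(l-1)+1$ in dimension $n$ |
| Cut off one slack face | $f(\Lambda)$ | between $g(l)$ and $g(l)+l^2$, over all dimensions |

For LTI systems the second task can be much harder than the first, because its hypothesis allows other faces to meet $\Omega$.

### 4.3 Systems without disturbances or constraints

Theorem 2 uses both the disturbance and the restriction $Q\subseteq\Lambda$. The next result uses neither.

**Theorem 3.** *Consider systems (1) with all $B_a=0$.*

*(a) For every polytope $\Lambda=-\Lambda$ in $\Re^n$ there is a stable system that leaves $\Lambda$ invariant and whose contractive polytopes all have at least $f(\Lambda)/n$ facets.*

*(b) For every $p\ge2$ there is a stable system with $q=2$ and $n=15p-6$ that leaves invariant the cube $[-1,1]^n$, which has $l=2n$ facets, and whose contractive polytopes all have at least $2^p>2^{l/30}$ facets.*

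**Proof:** See Appendix A. □

Here $\Omega=\{0\}$, so $f(\Lambda)$ facets suffice by Theorem 1(a). Thus (a) is sharp up to the factor $n$, and (b) is sharp up to the constant in the exponent.

### 4.4 Consequences for the design

**Corollary 1** (Stopping rule). *Let (1) be stable, let $\Lambda$ be an RPI polytope with $l$ facets, and let $c\ne0$ be a row vector. Put $N=f(\Lambda)$. For an LTI system one may instead put $N=g(l)+l^2$. If no RPI polytope $Q\subseteq\Lambda$ with at most $N$ facets satisfies*

$$\max_{\xi\in Q}c\xi<\max_{\xi\in\Lambda}c\xi,$$

*then no RPI polytope does. As rules valid for all such systems, the first threshold cannot be lowered for any $\Lambda$, and the second cannot be lowered below $g(l)$.*

**Proof:** If some RPI polytope gives a smaller value, then so does $\Omega$. The face of $\Lambda$ on which $c$ is maximal is then slack, and Theorem 1 applies. For sharpness, take $c=c_F$ in Theorem 2. □

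We now return to [1]. Call a choice of gains and of a polytope $\Lambda$ a *strict solution* if $\Lambda$ is RPI, the state, amplitude and rate constraints hold on it, and the property in Lemma 3(iii) holds. The *algebraic conditions* of [1, Proposition 1] consist of:

- the relations (2);
- the inequalities $H_a\boldsymbol\rho+V_a\mathbf 1\le\epsilon_1\boldsymbol\rho$, with $\mathbf 0\le\boldsymbol\rho\le\mathbf 1$ and $\epsilon_1<1$ sufficiently close to one;
- Farkas certificates for the constraints, and full column rank of $L$.

**Proposition 1.**

*(i) If there is a strict solution of complexity $l$, then the algebraic conditions are feasible, with the same gains, at some complexity not exceeding $f(\Lambda)\le2^l-2$. For an LTI closed loop, complexity at most $n(l-1)+1$ suffices. The new outer set can be taken arbitrarily close to $\Lambda$, but the certified inner set may be larger than the original one.*

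*(ii) For every $l\ge6$ there is a constrained LPV plant that has a strict solution of complexity $l$, while the algebraic conditions are infeasible, for all gains, at every complexity below $2^{l-4}-2$.*

**Proof:** See Appendix A. □

**Remark 2.** In [1], the algebraic conditions are stated to be necessary and sufficient at a pre-assigned complexity, and the proof treats one-step contraction as part of the required property. Proposition 1(ii) shows that this reading is needed, and part (i) gives a converse under the trajectory property alone. Requiring $\Lambda^0$ to be RPI does not close the gap. If the system of Theorem 3(b) is used in the proof of (ii), then $\Lambda^0=\frac12\Lambda$ is RPI and the gap remains exponential.

## 5. Numerical examples

### 5.1 Example 1

Let $\Lambda$ be the triangle $\{\xi_1\le1,\ \xi_2\le1,\ -\tfrac12\xi_1-\xi_2\le1\}$, and consider

$$\xi_+=\tfrac12(T\xi+d),\qquad d\in\Lambda,\qquad T=\begin{bmatrix}0&1\\-\frac12&-1\end{bmatrix}.$$

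The maxima $h_k$ over $\Lambda$ of the rows $c_k=[1\ \ 0]\,T^k$ equal $1$ for $k=0,\dots,4$ and $3/8$ for $k=5,6,7$. Moreover $h_{k+8}=h_k/16$. The rows of $\Lambda$ are $c_0,c_1,c_2$, so $\Lambda$ is RPI. It certifies the bound $\xi_1\le1$, whereas

$$\max_{\Omega}\xi_1=\sum_{k\ge0}2^{-k-1}h_k=\frac{802}{819}\approx0.9792 .$$

The $T$-orbit

$$(-4,1),\quad(1,1),\quad(1,-\tfrac32),\quad(-\tfrac32,1),\quad(1,-\tfrac14)$$

satisfies (4). Hence no RPI triangle or quadrilateral inside $\Lambda$ improves the bound at all. At the threshold $n(l-1)+1=5$, the pentagon

$$c_k\xi\le1-5\cdot2^{k-8},\qquad k=0,\dots,4,$$

is RPI and gives $\xi_1\le251/256\approx0.9805$.

### 5.2 Example 2 – Double integrator and coupled tank

The closed loops in [1, Section 5] have $n=3$, where Euler's relation gives $f(\Lambda)\le6l-10$. For the double integrator, $l=9$. With the gains fixed, any directional bound that some RPI polytope improves is already improved at complexity $44$. In its LTI version, any eventually contractive polytope with $9$ facets contains a contractive one with at most $25$. For the coupled tank, $l=12$, and the threshold of Corollary 1 is at most $62$, regardless of the $16$ closed-loop vertices.

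## 6. Conclusion

We have determined the worst-case number of facets needed to turn an eventually contractive RPI polytope into a contractive one inside it. It is the number of proper faces for LPV systems and $n(l-1)+1$ for LTI systems. Removing a single slack face of an LTI system is governed by Landau's function. These thresholds guarantee a strict improvement, which may be small, since the cuts in (3) have depth $\varepsilon^{r(F)}$. The exact thresholds for undisturbed systems are not determined here.

## Appendix A

**Proof of Lemma 3.** (i) The function

$$\psi_{F,a}(\xi)=\min_{w\in W_a}s_F(A_a\xi+w)\tag{5}$$

is affine in $\xi$, and it is nonnegative on $\Lambda$ by invariance. Its zero set in $\Lambda$ is $\phi_a(F)$, which is therefore a face.

(ii) The set $\Lambda_k$ is the convex hull of the endpoints of the $k$-step trajectories from $\Lambda$ that use vertex values of $\beta$. A face meets this hull if and only if it contains such an endpoint. So $F\cap\Lambda_k=\emptyset$ if and only if all $k$-fold compositions send $F$ to $\emptyset$. By compactness, $F$ misses $\Omega$ if and only if it misses some $\Lambda_k$.

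(iii) If all facets are slack, some $\Lambda_k$ lies in $\operatorname{int}\Lambda$, and we take $\rho_i=\max_{\Lambda_k}L_i\xi$.

Suppose instead that a facet $F$ is not slack. By (ii), there are arbitrarily long sequences $F,\phi_{a_1}(F),\phi_{a_2}\phi_{a_1}(F),\dots$ of nonempty faces, so one of them repeats a face $G$. If $G\neq\Lambda$, every point of $G$ can be steered back to $G$. If $G=\Lambda$, every point of $\Lambda$ can be steered to $F$. In either case some trajectory meets the boundary infinitely often, so no $\boldsymbol\rho<\mathbf 1$ works. □

**Proof of Lemma 4.** Fix $F\in\mathcal F$ and $a$. If $\phi_a(F)=\emptyset$, then $\psi_{F,a}\ge\kappa$ on $\Lambda$ for some $\kappa>0$. Otherwise, take $G$ as in the hypothesis. The function $\psi_{F,a}$ is positive at the vertices of $\Lambda$ outside $G$, and $s_G$ vanishes at the other vertices. So, for some $\kappa>0$, the inequality $\psi_{F,a}\ge\kappa s_G$ holds at all vertices, and hence on $\Lambda$.

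Choose one $\kappa\le1$ for all pairs $(F,a)$, and let $\varepsilon\le\kappa/2$. In both cases, every $\xi\in Q_\varepsilon$ satisfies

$$\psi_{F,a}(\xi)\ge\kappa\,\varepsilon^{r(F)-1}\ge2\varepsilon^{r(F)}.$$

Thus every successor of $\xi$ lies in $\Lambda$ and satisfies the cuts in (3) with a uniform positive margin. If $\mathcal F$ contains all facets, the cuts imply $\xi\in\Lambda$. They then define $Q_\varepsilon$ on their own, and $Q_\varepsilon$ is contractive. Finally, $(1-\varepsilon)\Lambda\subseteq Q_\varepsilon$ because $r\ge1$. □

**Proof of Theorem 1.** In each part we apply Lemma 4.

**(a)** Let $\mathcal F$ consist of all slack faces, and let $r(F)$ be the least $k$ in Lemma 3(ii). If $\phi_a(F)$ is nonempty, it is a slack face with smaller $r$. The polytope $Q_\varepsilon$ needs one inequality for each slack face and one for each facet that is not slack. This gives at most $f(\Lambda)$ inequalities.

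**(b)** We adapt the shortest-cycle argument used for exponents of cones [15]. Draw an arc $i\to j$ when $\emptyset\ne\phi(F_i)\subseteq F_j$. Every node has a path to a *terminal* component, that is, a strongly connected component that no arc leaves. Start with $\mathcal F$ equal to the set of facets.

Consider a terminal component $C$ in which all $\phi(F_i)$ are nonempty. These faces are proper, by Lemma 3(ii). They cannot all be facets, since the iterates of $F_i$ would then never become empty. Choose $i\in C$ such that $G=\phi(F_i)$ has dimension at most $n-2$.

The face $G$ lies in at least two facets, so $i$ has at least two successors in $C$. A shortest cycle through $i$ contains only one of them. Its length $s$ is therefore at most $|C|-1$.

Following the cycle gives $\phi^s(F_i)\subseteq F_i$, and hence $\phi^s(G)\subseteq G$. The faces $G,\phi^s(G),\phi^{2s}(G),\dots$ thus decrease. Since $G$ is slack, they decrease strictly until they are empty. Counting dimensions gives $\phi^{(n-1)s}(G)=\emptyset$. Add the nonempty faces $\phi^k(G)$, $k\geq0$, to $\mathcal F$. There are at most $(n-1)(|C|-1)$ of them.

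After doing this for each such component,

$$|\mathcal F|\le l+(n-1)(l-1)=n(l-1)+1 .$$

Extend the arcs to $\mathcal F$ by the same rule. Every member now has a path to a member $E$ with $\phi(E)=\emptyset$. Let $r(F)$ be one plus the length of a shortest such path from $F$. The hypothesis of Lemma 4 then holds.

**(c)** Put $\pi(i)=\{j:\phi(F_i)\subseteq F_j\}$, so that $\phi(F_i)=F_{\pi(i)}$. We claim that $\phi(F_S)=F_{\pi(S)}$ whenever $\phi(F_S)\neq\emptyset$.

The inclusion $\subseteq$ follows from monotonicity. For the converse, choose $\xi_0\in\Lambda$ and $w_0\in W$ with $A\xi_0+w_0\in F_S$. By invariance, $w_0$ maximizes $L_i$ over $W$ for every $i\in S$. So $A\xi+w_0\in F_S$ for every $\xi\in\bigcap_{i\in S}\phi(F_i)=F_{\pi(S)}$, which proves the claim.

Write $F=F_S$, and let $\mathcal F$ consist of the nonempty faces $\phi^k(F)$, with $r$ as in (a). By the claim, each of them equals $F_{\pi^k(S)}$. By Lemma 2, $Q_\varepsilon$ has at most $l+(l-1)^2+1+g(l)\le l^2+g(l)$ facets. □

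**Proof of Lemma 5.** Write the facet inequalities of $Q$ as $\gamma_j\xi\le1-\delta_j$, scaled so that $\max_\Lambda\gamma_j\xi=1$. Then $0\le\delta_j<1$. We claim that if $x_{k+1}$ violates inequality $j$, then $x_k$ violates an inequality $i$ with $\delta_i>\delta_j$.

Choose $v\in\Lambda$ with $\gamma_jv=1$. By (4), there is $w\in W_a$ with $A_ax_k+w=\frac12(x_{k+1}+v)$. Since $\gamma_jA_ax_k\le\frac12$,

$$\gamma_j\big(A_a(1-\delta_j)x_k+w\big)=\tfrac12(\gamma_jx_{k+1}+1)-\delta_j\gamma_jA_ax_k>1-\tfrac12\delta_j-\tfrac12\delta_j=1-\delta_j .$$

So the point $(1-\delta_j)x_k$ has a successor outside $Q$, and it cannot belong to $Q$. Hence, for some $i$,

$$0<1-\delta_i<(1-\delta_j)\,\gamma_ix_k .$$

Since $\gamma_ix_k\le1$, this gives $\delta_i>\delta_j$. Since $1-\delta_j\le1$, it also gives $\gamma_ix_k>1-\delta_i$. This proves the claim.

The point $x_N$ violates some inequality. Applying the claim $N-1$ times produces $N$ facets with strictly increasing depths $\delta$. □

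**Proof of Theorem 2.** If $Q\subseteq\Lambda$ is contractive with factor $\lambda$, then $\lambda Q$ is an RPI polytope in $\operatorname{int}\Lambda$. So the last assertion follows from the others. Every system below satisfies $A_a\Lambda\subseteq\frac12\Lambda$. This gives stability and the first condition in (4).

**(a)** Suppose that affine maps $T_a(\xi)=M_a\xi+t_a$ of $\Lambda$ into itself have two properties:

- (P1) all sufficiently long compositions map $\Lambda$ into $\operatorname{int}\Lambda$;
- (P2) some orbit $x_{k+1}=T_{a_k}(x_k)$ in $\Lambda$ has $x_N$ on a facet $F$.

Put $A_a=\nu M_a$ and $W_a=\nu t_a+(1-\nu)\Lambda$. Take $\nu\in(0,\frac12]$ so small that $A_a\Lambda\subseteq\frac12\Lambda$ and $0\in\operatorname{int}W_a$. Then

$$A_a\xi+W_a=\nu T_a(\xi)+(1-\nu)\Lambda .$$

By convexity, $\Lambda$ is RPI and (4) holds. By induction, the endpoint of a $k$-step vertex trajectory has the form $\nu^kT(\xi_0)+(1-\nu^k)y$, where $T$ is a $k$-fold composition and $y\in\Lambda$. So (P1) makes $\Lambda$ eventually contractive, and Lemma 5 gives the bound $N$.

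It remains to find such maps with $N=f(\Lambda)$. We use an affine version of the rank-one maps in [12]. List the proper faces $G_1,\dots,G_N$ by nondecreasing dimension, and choose $x_k$ in the relative interior of $G_k$. Let $M$ be an upper bound for all $s_{G_k}$ on $\Lambda$, and set

$$T_k(\xi)=\Big(1-\frac{s_{G_k}(\xi)}M\Big)x_{k+1},\qquad k=1,\dots,N-1 .$$

These maps send $\Lambda$ into itself and satisfy (P2). The point $T_k(\xi)$ is on the boundary only if $\xi\in G_k$, and it then equals $x_{k+1}$. Also, $x_{k+1}\in G_j$ forces $G_{k+1}\subseteq G_j$, and so $j\ge k+1$. A composition that ends on the boundary must therefore use strictly increasing indices. This proves (P1).

For the simplex, we use a result of Wu and Zhu [14]. There are $l$ nonnegative $l\times l$ matrices such that all long products are positive and some product of length $2^l-3$ has a zero entry. These matrices have no zero column. Scale their columns to sum to one, and let them act on barycentric coordinates. Then (P1) and (P2) hold with $N=2^l-2$ and $x_1$ a vertex.

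**(b)** The proof has three steps. The use of trinomial roots follows [16], and the extra cut in the odd case resembles Shemer's sewing construction [20].

***1st – A symmetric polytope.*** Put $m=l$ if $nl$ is even, and $m=l-1$ otherwise. Then $m>n$, and $m$ is even whenever $n$ is odd. Let $p=\lfloor n/2\rfloor$ and $\theta=2\pi/m$. Define the rows

$$u_k=(\cos k\theta,\ \sin k\theta,\ \dots,\ \cos pk\theta,\ \sin pk\theta),$$

with the entry $(-1)^k$ appended if $n$ is odd. Then $u_{k+1}=u_kR$, where $R$ is block diagonal with $n$ distinct eigenvalues, all of them $m$-th roots of unity other than $1$. Any $n$ consecutive rows are independent, by the Vandermonde determinant, and $\sum_{k=1}^mu_k=0$. So $\{u_k\xi\le1,\ k=1,\dots,m\}$ is bounded.

Let $I_j=\{j-n+1,\dots,j\}$ modulo $m$. We claim that each $I_j$ is the active set of a vertex. For $n$ even, put

$$t_k=\prod_{i=1}^p\big[\cos((i-\tfrac12)\theta)-\cos((k-\tfrac12)\theta)\big].$$

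For $n$ odd, put $t_k=P(\cos k\theta)-(-1)^{p-k}$, where $P$ is the polynomial of degree $p$ with $P(\cos k\theta)=(-1)^{p-k}$ for $k=0,\dots,p$. All roots of $P$ lie in $(\cos p\theta,1)$, so $P>1$ to the left of $\cos p\theta$.

In both cases, $t_k$ vanishes on $I_p$ and is positive at the other residues. It has the form $t_k=\tau-u_kz$, where $\tau>0$ is its mean. So $z/\tau$ is a vertex with active set $I_p$. Applying powers of $R$ proves the claim.

***2nd – Perturbation.*** For small $\varepsilon>0$, put $\omega=\varepsilon$ if $m=l$, and $\omega=1-\varepsilon$ if $m=l-1$. At $\varepsilon=0$, the eigenvalues of $R$ are simple roots of $z^l-\omega z-(1-\omega)$. Continuing these roots gives a real matrix $T$, tending to $R$ as $\varepsilon\to0$, with

$$T^l=\omega T+(1-\omega)I.\tag{6}$$

For $k\in\mathbb Z$, let $v_k=u_0T^k$ and $\sigma_k(\xi)=1-v_k\xi$. For small $\varepsilon$, the set $\Pi=\{\sigma_k\ge0,\ k=1,\dots,m\}$ is a polytope. It has vertices $z_1,\dots,z_m$ with active sets $I_1,\dots,I_m$, which tend to those of the first step.

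Let $J_j=\{j-n+1,\dots,j\}$ modulo $l$. We construct a polytope $\Lambda=\{v_i\xi\le b_i,\ i=1,\dots,l\}$ with the following property.

(∗) *For $j=2,\dots,l$, the set $J_j$ is the active set of a point of $\Lambda$, and its rows are independent.*

If $m=l$, take $\Lambda=\Pi$. If $m=l-1$, intersect $\Pi$ with $\{\tilde\sigma\ge0\}$, where $\tilde\sigma=\sigma_l-\varepsilon^{n-1/2}$. In this case, (6) gives

$$\sigma_{k+m}=(1-\varepsilon)\sigma_k+\varepsilon\sigma_{k-1}.$$

Let $1\le j\le n$. At $z_j$ we have $\sigma_1=0$, and $\sigma_{k+m}=0$ for $j-n<k\le0$. Hence

$$\sigma_l(z_j)=\varepsilon\,\sigma_0(z_j)=\varepsilon\Big(\frac{-\varepsilon}{1-\varepsilon}\Big)^{n-j}\sigma_{j-n}(z_j).$$

The last factor has a positive limit, because $j-n\notin I_j$ modulo $m$. For $n<j\le m$, the value $\sigma_l(z_j)$ has a positive limit, because $l\equiv1\notin I_j$. So, for small $\varepsilon$, the value $\tilde\sigma(z_j)$ is negative for $j=1$, has sign $(-1)^{n-j}$ for $2\le j\le n$, and is positive for $n\le j\le m$. We can now exhibit the points in (∗).

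- For $n\le j\le m$, the vertex $z_j$ has active set $J_j$.
- For $2\le j<n$, the function $\tilde\sigma$ changes sign on $[z_j,z_{j+1}]$. Its zero there has active set $(I_j\cap I_{j+1})\cup\{l\}=J_j$.
- Likewise, its zero on $[z_m,z_1]$ has active set $(I_m\cap I_1)\cup\{l\}=J_l$.

In the last two cases, $n-1$ independent rows are constant on the segment and $v_l$ is not. The active rows are thus independent, and (∗) holds.

***3rd – The system.*** Fix $\varepsilon$. Put $\pi(i)=\{i+1\}$ and $h_i=b_{i+1}$ for $i<l$, and put $\pi(l)=\{1,2\}$ and $h_l=\omega b_2+(1-\omega)b_1$. By (6), every $\xi\in\Lambda$ satisfies $v_iT\xi\le h_i$, with equality exactly on $F_{\pi(i)}$. For small $\mu>0$, define

$$A=\mu T,\qquad W=\{w:v_iw\le b_i-\mu h_i,\ i=1,\dots,l\}.$$

Then $\Lambda$ is RPI, and $\phi(F_S)\subseteq F_{\pi(S)}$ for every $S$.

Let $S_t=\pi^t(\{1\})$. For $1\le s\le l$ and $2\le j\le l$, induction shows that $S_{(s-1)(l-1)+j-1}$ is the cyclic interval of length $s$ ending at $j$. Indeed, $\pi$ shifts such an interval when $j<l$. It turns a proper interval ending at $l$ into one that is longer by one and ends at $2$. In particular, $S_{i-1}=\{i\}$, and $S_t=\{1,\dots,l\}$ for large $t$. All facets are therefore slack.

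Let $N=n(l-1)+1$. For $0\le t<N$, the set $S_t$ lies in some $J_j$ with $j\ge2$. By (∗), a small displacement of the corresponding vertex gives a point $x_{N-t}\in\Lambda$ whose active set is exactly $S_t$. In particular, all $l$ rows define facets, and $x_N\in F_1$. The second condition in (4) reads

$$2\mu\,(h_i-v_iTx_k)\le b_i-v_ix_{k+1},\qquad i=1,\dots,l .$$

If $i$ is active at $x_{k+1}$, then $\pi(i)$ is active at $x_k$, and both sides vanish. Otherwise the right side is positive, and the inequality holds for small $\mu$. Lemma 5 completes the proof, with $F=F_1$.

**(c)** Let $\Lambda$ be a simplex with $l$ vertices and centroid $0$. Let the linear map $T$ permute the vertices with order $N=g(l)$. Let $G_1$ be the face spanned by one vertex from each nontrivial cycle. The faces $G_k=T^{k-1}G_1$, $k=1,\dots,N$, are distinct and have equal dimension. Their centroids $x_k$ thus satisfy $x_k\notin G_1$ for $k\ge2$. Put

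$$A=\tfrac14T,\qquad W=\{w\in\tfrac34\Lambda:\ c_{G_1}w\le\tfrac34-\delta\}.$$

For small $\delta>0$, the set $W$ contains $\frac12\Lambda+\frac14x_k$ for $k=2,\dots,N$, which gives (4).

Every successor has the form $\frac14T\xi+\frac34y$ with $y\in\Lambda\setminus G_1$. It lies in a face only if both $T\xi$ and $y$ do. So $\Lambda$ is RPI, $\phi(G_1)=\emptyset$, and $\phi(G_k)\subseteq G_{k-1}$ for $k\ge2$. The face $F=G_N$ is therefore slack, and Lemma 5 applies. □

**Proof of Theorem 3.** The gauge of a polytope with $N$ facets is a maximum of $N$ linear forms. We use a midpoint argument in the spirit of Jeroslow [21]. Suppose that a maximum $\Psi$ of $N$ linear forms satisfies

$$\Psi\big(\tfrac12(x+x')\big)<\min\{\Psi(x),\Psi(x')\}\tag{7}$$

for all distinct $x,x'$ in a set $X$. Then no form attains the maximum at two points of $X$, so $N\ge|X|$.

**(a)** Choose a dimension $k$ in which $\Lambda$ has at least $f(\Lambda)/n$ proper faces $G_i$, and choose $x_i$ in the relative interior of $G_i$. For $i\ne j$, put $y_{ij}=\frac12(x_i+x_j)$ and $A_{ij}=y_{ij}c_{G_i}$.

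By symmetry, $|c_{G_i}\xi|\le1$ on $\Lambda$, with equality only on the $k$-dimensional faces $\pm G_i$. So $\Lambda$ is invariant. A face containing $y_{ij}$ contains both $G_i$ and $G_j$, and cannot have dimension $k$. Hence every product of two matrices maps $\Lambda$ into its interior, and the system is stable.

Finally, $A_{ij}x_i=A_{ji}x_j=y_{ij}$. So the gauge of any contractive polytope satisfies (7) on the points $x_i$.

**(b)** Let $m=5p-2$. For $b\in\{-1,0,1\}$, define the shift $Z_b$ on $\Re^m$ by $(Z_bx)_1=0$ and

$$(Z_bx)_{i+1}=\begin{cases}b\,x_i,&i\in\{2p-1,\ 4p-2\},\\ x_i,&\text{for the other } i<m.\end{cases}$$

Note that $Z_0=\frac12(Z_1+Z_{-1})$. Let $e$ have entries $1$ in positions $1,\dots,p-1$ and $p+1,\dots,2p-1$, and zeros elsewhere. Let $Ex=\bar x\,e$, where $\bar x$ is the mean of the last $p$ entries of $x$.

The matrices $E,Z_1,Z_{-1}$ have $\infty$-norm one. A product of $m$ shifts is zero. No shifted copy of $e$ has $p$ consecutive nonzero entries, so $\|EZE\|_\infty\le1-1/p$ for every product $Z$ of shifts, including the empty one. Hence every product of $2m$ of the three matrices has norm at most $1-1/p$.

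We pass to two matrices by a standard block construction, compare [22]. On $\Re^{3m}$, put

$$\iota x=(Ex,Z_1x,Z_{-1}x),\qquad A_1(x,y,z)=\iota x,\qquad A_2(x,y,z)=(y,z,0).$$

Both matrices preserve the cube, and $A_2^3=0$. For $j=0,1,2$, the product $A_1A_2^j\iota$ equals $\iota E$, $\iota Z_1$ and $\iota Z_{-1}$, respectively. Every sufficiently long nonzero product of $A_1,A_2$ thus contains a factor of norm at most $1-1/p$, and the system is stable.

Let $Q$ be contractive with factor $\lambda$ and $N$ facets. Let $\Psi(x)$ be its gauge evaluated at $\iota x$. Then $\Psi$ is a maximum of $N$ linear forms, and $\Psi(Mx)\le\lambda\Psi(x)$ for $M=E,Z_{\pm1}$. By convexity, the same holds for $M=Z_0$.

For $\sigma\in\Re^p$, let $z(\sigma)$ carry $\sigma$ in positions $3p-1,\dots,4p-2$ and zeros elsewhere.

First let $\sigma\in\{\pm1\}^p$. Then $p$ shifts with suitable signs turn $z(\sigma)$ into a vector whose last $p$ entries are $1$, and $E$ maps this vector to $e$. Since $\iota z(\sigma)\ne0$, we obtain $\Psi(e)<\Psi(z(\sigma))$.

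Next let $\tau\in\{-1,0,1\}^p$ with $\tau_j=0$ for some $j$. Apply $2p-2+j$ shifts to $e$. The entries starting in positions $p+1-j,\dots,2p-j$ arrive in positions $3p-1,\dots,4p-2$, and the central zero of $e$ arrives at the place of $\tau_j$. Each of the first $2p-1$ entries leaves position $2p-1$ at a different step. At that step, choose $b$ equal to the required entry of $\tau$, or $b=0$ if the entry will not end in the target positions. No nonzero entry leaves position $4p-2$, so the result is $z(\tau)$. Hence $\Psi(z(\tau))\le\Psi(e)$.

The midpoint of two distinct sign vectors is such a $\tau$. So (7) holds on the $2^p$ points $z(\sigma)$, and $N\ge2^p$. □

**Proof of Proposition 1.** (i) By Lemma 3(iii) and Theorem 1, there is a contractive polytope $Q\subseteq\Lambda$ of the stated complexity, as close to $\Lambda$ as desired. Its matrix has full column rank, and the constraints hold on it. Lemma 1 supplies (2) and the constraint certificates. For $\lambda<\vartheta<1$ and $\boldsymbol\rho=\vartheta\mathbf 1$,

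$$H_a\boldsymbol\rho+V_a\mathbf 1\le\lambda\mathbf 1=(\lambda/\vartheta)\boldsymbol\rho,$$

which is the remaining condition.

(ii) Let $z$ follow the system of Theorem 2(a) for a simplex $\Sigma$ with $l-4$ facets. Add the unstable mode $\zeta_+=2\zeta+u$, with the noise-free output $y=\zeta$. Impose

$$z\in\Sigma,\qquad|\zeta|\le1,\qquad|u|\le3,\qquad|u_+-u|\le4 .$$

Take $K=0$, $\bar K=-1$ and $\hat K=-2$. With $\chi=2\zeta+u$, we get $\zeta_+=\chi$ and $\chi_+=0$. The polytope $\Sigma\times\{|\zeta|\le1,\ |\chi|\le\frac12\}$ has $l$ facets and is RPI and eventually contractive. On it, $|u|\le\frac52$ and $|u_+|\le1$, so the constraints hold. It is thus a strict solution.

For arbitrary gains, the subspace $\zeta=u=0$ is invariant. A polytope that satisfies the algebraic conditions meets this subspace in a contractive polytope for $z$. That section lies in $\Sigma$ and has no more facets than the polytope. By Theorem 2(a), it has at least $2^{l-4}-2$ facets. □
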